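\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\SSI}{\operatorname{SSI}}
\newcommand{\BZI}{\operatorname{BZI}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Removing the weak players]{Removing the weak players:\\ a sharp dimension-free Alon-Edelman theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that $k$ players of a simple game hold all but a fraction $\eps$ of the power, measured by the Shapley-Shubik index or the normalized Penrose-Banzhaf index. We prove that some simple game on these $k$ players alone has the same power distribution up to an $\ell_1$-error of $O(\eps\ln(e/\eps))$. The constant is absolute and the order is best possible. For the Penrose-Banzhaf index the earlier bounds grow linearly with $k$. For the Shapley-Shubik index even a bound depending on $k$ was only conjectured, and here our result also holds within the class of weighted games. We further prove Kurz's conjecture that the smallest $\ell_1$-errors for the target $(\frac34,\frac14,0,\dots,0)$, as infima over simple games of all sizes, are $\frac13$ for the Shapley-Shubik index and $\frac{14}{37}$ for the Penrose-Banzhaf index.
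\end{abstract}

\maketitle

\section{Introduction}
\noindent
Two partners found a company and want to share its control in the ratio $3:1$. A voting rule for two persons either has a dictator or treats both alike, so the partners invite an outsider. With weights $2,1,1$ and quota $2$ the Shapley-Shubik index becomes $(\frac23,\frac16,\frac16)$. This is closer to their aim, but the outsider now holds a sixth of the power. Could many outsiders and a cleverer rule do the fine-tuning while receiving almost no power? Does the answer change if there are a thousand partners?

These are instances of the \emph{inverse power index problem}, which asks for a voting rule with a prescribed power distribution. Kurz \cite{largest} showed that a single player has either all of the power or at most an explicit amount, which depends on the index and the number of players. For a group of $k$ players the basic result is due to Alon and Edelman \cite{AE}. If the group holds all but $\eps$ of the Penrose-Banzhaf power, then the power distribution is close to that of a game played by the group alone. The best bound on the $\Vert\cdot\Vert_1$-distance that we know of is $(2k+2)\eps$, see \cite{committees,ready}. It says nothing once $k\ge 1/\eps$. A corresponding theorem for the Shapley-Shubik index was conjectured in \cite{inverse} and \cite[Conjecture~12]{ready}, and was left open in \cite{committees}.

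We show that the size of the group is irrelevant. For both indices the distance is $O(\eps\ln(e/\eps))$ with an absolute constant, and the logarithm is needed. For the Penrose-Banzhaf index the matching example is the extremal game of \cite{largest}. For the Shapley-Shubik index the weak players can be removed by a procedure that does not even look at the game: all players are seated at random around a table, and everybody outside the group hands his vote to the next member of the group.

We also settle the problem of the two partners. The conjectured errors $\frac13$ and $\frac{14}{37}$ \cite[Conjecture~13]{ready} were suggested by computations for small numbers of players \cite{inverse}. For the Penrose-Banzhaf index a general lower bound of $\frac18$ was known \cite{committees}.

Several of our tools have a history. The effect of merging two players on values is studied, e.g., in \cite{Haller,Segal}, and Segal expresses it by third-order differences, as we do in Lemma~\ref{lem_merge}. Brakensiek, Guruswami, and Sandeep \cite{BGS} show that one large Shapley value stays large, in expectation, when the players are merged in random pairs. We have to control the whole vector, including its small entries. Rounding one binary digit at a time comes from discrepancy theory \cite{LSV}, and games generated by random coalitions were used by Talagrand \cite{Talagrand}.

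\section{Preliminaries}
\noindent
Let $N=\{1,\dots,n\}$. We identify a coalition with its indicator vector $x\in\{0,1\}^N$. A \emph{simple game} is a non-constant monotone function $v\colon 2^N\to\{0,1\}$. It is \emph{weighted}, written $[q;w_1,\dots,w_n]$, if $v(S)=1$ is equivalent to $\sum_{i\in S}w_i\ge q$, where all $w_i\ge0$. A game on a subset of $N$ is regarded as a game on $N$ in which the other players are null players.

By $E_t$ we denote the expectation over a coalition that contains each player independently with probability $t$. We put $E=E_{1/2}$, $E_*=\int_0^1E_t\,dt$, and $\chi_i=(x_i-t)/\sqrt{t(1-t)}$. The symbol $\EE$ is reserved for the random choices in our constructions. For $f\colon 2^N\to\mathbb{R}$ let $\partial_if(S)=f(S\cup\{i\})-f(S\backslash\{i\})$ and $\psi_i(f)=E\,\partial_if=2E[f\chi_i]$. The \emph{Shapley-Shubik index} and the \emph{Penrose-Banzhaf index} are
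$$
\SSI_i(v)=E_*\,\partial_iv\qquad\text{and}\qquad \BZI_i(v)=\psi_i(v)/\Vert\psi(v)\Vert_1 .
$$
Both are non-negative and sum to one.

The \emph{profile} of a monotone Boolean function $f$ is $P(t)=E_tf$. It satisfies $P'(t)=\sum_iE_t\partial_if$. The \emph{dual} $S\mapsto 1-f(N\backslash S)$ has the profile $1-P(1-t)$ and the same vector $\psi$.

Throughout, $K\subseteq N$ is a set of $k\ge1$ \emph{major} players, and the others are called \emph{minor}. Given a simple game $v$ and $S\subseteq K$, we write $s=|S|$ and let $P_S$ be the profile of the function $Y\mapsto v(S\cup Y)$ on $2^{N\backslash K}$. Then
\begin{equation}\label{eq_minor}
\sum_{i\notin K}E_t\partial_iv=\sum_{S\subseteq K}t^s(1-t)^{k-s}P_S'(t).
\end{equation}

Let $\Lambda(y)=y\ln(e/y)$ and $\Lambda(0)=0$. This function is concave and increasing on $[0,1]$. Let $\langle y\rangle$ be the distance from $y$ to the nearest integer. The \emph{Takagi function} $T(y)=\sum_{j\ge0}2^{-j}\langle2^jy\rangle$ is continuous, even, $1$-periodic, subadditive, and at most $1$. Norms of matrices are taken entrywise, and all constants in $O(\cdot)$ are absolute. We use four known results.

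\begin{itemize}
\item[(A)] \cite[Section~2.5]{Grimmett} Every profile satisfies $t(1-t)P'(t)\ge P(t)(1-P(t))$. If $f$ is not constant, then $\ln P(t)/\ln t$ is non-increasing on $(0,1)$. Differentiating at $t=\frac12$ gives $\Vert\psi(f)\Vert_1\ge 2Ef\cdot\log_2(1/Ef)$.
\item[(B)] (Edge-isoperimetric theorem \cite{Harper,Hart}; see \cite{Guu} for the link to $T$.) Every monotone Boolean $f$ satisfies $\Vert\psi(f)\Vert_1\ge2T(Ef)$. Equality holds if $f$ is \emph{lexicographic}, i.e., if $f(x)=1$ exactly when $x$, read as a binary number, reaches some threshold.
\item[(C)] (Hypercontractivity \cite[Theorem~9.21]{OD}.) A polynomial $Q$ of degree at most $d$ in independent uniform signs satisfies $(E|Q|^\ell)^{1/\ell}\le(\ell-1)^{d/2}(EQ^2)^{1/2}$ for all real $\ell\ge2$.
\item[(D)] \cite{vBE,Chatterji} Real martingale differences $\xi_r$ satisfy $\EE|\sum_r\xi_r|^q\le2\sum_r\EE|\xi_r|^q$ for $1\le q\le2$.
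\end{itemize}

\section{Results}
\noindent
Our main result is the following.

\begin{theorem}\label{thm_main}
There is an absolute constant $C$ with the following property. Let $p\in\{\SSI,\BZI\}$, let $v$ be a simple game on $N$, let $\emptyset\ne K\subseteq N$, and put $\eps=\sum_{i\notin K}p_i(v)$. Then there is a simple game $u$ on $K$ with
$$\Vert p(u)-p(v)\Vert_1\le C\,\Lambda(\eps).$$
If $p=\SSI$ and $v$ is weighted, then $u$ can be chosen weighted.
\end{theorem}

We first check that the order cannot be improved, even if only one player is removed.

\begin{theorem}\label{thm_sharp}
Let $p\in\{\SSI,\BZI\}$. There are weighted games $v$ with $n=k+1$ and arbitrarily small $\eps=\sum_{i\notin K}p_i(v)>0$ such that every simple game $u$ on $K$ satisfies $\Vert p(u)-p(v)\Vert_1\ge\max\{k\eps/2,\Lambda(\eps)/3\}$.
\end{theorem}
\begin{proof}
For $\SSI$ take $b$ players of weight $b+1$, $b+1$ players of weight $1$, and the quota $b(b+1)+1$. Let $K$ omit one light player, so $k=2b$. A light player turns only the coalition of all heavy players from losing to winning. Hence his power is $\eps=b!\,b!/(2b+1)!$. In a game on $2b$ players every non-zero power is at least $b!\,(b-1)!/(2b)!>2\eps$. So each light player contributes at least $\eps$ to the distance. Finally, $\ln(e/\eps)\le1+\ln\big((2b+1)4^b\big)\le3(b+1)$.

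For $\BZI$ take $v=[k;k,1,\dots,1]$ with $k\ge6$ players of weight $1$, and let $K$ omit one of them. Then $\eps=1/(2^k+k-1)$ and $1-\BZI_1(v)=k\eps$. By \cite[Theorem~2]{largest}, $1-\BZI_1(u)$ is either $0$ or at least $\frac{k-1}{2^{k-1}+k-2}\ge\frac32(k-1)\eps$. The distance is at least twice the difference in the first coordinate, hence at least $(k-3)\eps\ge k\eps/2$. Here $\ln(e/\eps)\le k$.
\end{proof}

We now prove Theorem~\ref{thm_main} for the Shapley-Shubik index. Seat the players around a table in uniformly random order. Let $\pi(i)$ be the first major player met when going clockwise from $i$, with $\pi(i)=i$ for $i\in K$. Then $v^\pi(S)=v(\pi^{-1}(S))$ defines a simple game on $K$. If $v$ is weighted, then $v^\pi$ is obtained by adding up weights and keeping the quota.

\begin{theorem}\label{thm_table}
For each simple game $v$ and $\eps=\sum_{i\notin K}\SSI_i(v)$ we have
$$\EE\Vert\SSI(v^\pi)-\SSI(v)\Vert_1\le\min\{(2k+2)\eps,\;C\Lambda(\eps)\},$$
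where $C$ is an absolute constant.
\end{theorem}

The proof needs three lemmas. The first says that a random merger spreads the power of the disappearing player evenly, on average.

\begin{lemma}\label{lem_merge}
Let $g$ be a simple game on $R\cup\{a\}$, where $a\notin R$ and $|R|=r\ge1$. Write $g=g_0+x_ah$ with functions $g_0,h$ on $2^R$. For $j\in R$ let $g^j=g_0+x_jh$ be the game in which $j$ casts the vote of $a$. Then, for all $i\in R$,
$$\frac1r\sum_{j\in R}\SSI_i(g^j)=\SSI_i(g)+\frac1r\SSI_a(g).$$
\end{lemma}
\begin{proof}
Let $d_{ij}=\SSI_i(g^j)-\SSI_i(g)$. For $i\ne j$ we have
$$d_{ij}=E_*[(x_j-t)\partial_ih]=E_*[t(1-t)\partial_i\partial_jh]=d_{ji}.$$
Since power sums to one, every column of $(d_{ij})$ has the sum $\SSI_a(g)$. By symmetry, so does every row.
\end{proof}

For $\emptyset\ne S\subsetneq K$ put $c_s=\int_0^1t^{s-1}(1-t)^{k-s-1}dt$ and $m(S)=\EE\,v^\pi(S)$. Let the minor players take their seats one after another. Each of them joins $\pi^{-1}(S)$ with probability equal to the fraction of seated players that belong to it. This is P\'olya's urn. So a given set $X$ with $X\cap K=S$ equals $\pi^{-1}(S)$ with probability $c_s^{-1}\int_0^1t^{|X|-1}(1-t)^{n-|X|-1}dt$, and
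\begin{equation}\label{eq_polya}
c_s\,m(S)=E_*\!\left[\frac{v(x)\,1_{\{x\cap K=S\}}}{t(1-t)}\right]=\int_0^1t^{s-1}(1-t)^{k-s-1}P_S(t)\,dt.
\end{equation}
For $S\subseteq K$ let $\eps_S=\int_0^1t^s(1-t)^{k-s}P_S'(t)\,dt\ge0$. By (\ref{eq_minor}) these numbers sum to $\eps$.

\begin{lemma}\label{lem_single}
For $\emptyset\ne S\subsetneq K$ we have $c_s\,m(S)(1-m(S))\le2\eps_S$.
\end{lemma}
\begin{proof}
If $P=P_S$ is constant, then $m(S)\in\{0,1\}$. Otherwise $P$ is a continuous distribution function on $[0,1]$. Let $F$ be the distribution function with density $c_s^{-1}t^{s-1}(1-t)^{k-s-1}$. It is the profile of the rule ``at least $s$ out of $k-1$''. Take independent $X,X'\sim P$ and $Y,Y'\sim F$. By (\ref{eq_polya}) we have $m(S)=\Pr(X\le Y)$. Using (A) for both $P$ and $F$, we get
\begin{align*}
m(S)(1-m(S))&=\Pr(X\le Y,\ Y'<X')\le\Pr(X\le Y<X')+\Pr(Y'<X'\le Y)\\
&=\int_0^1\big(P(1-P)F'+F(1-F)P'\big)\,dt\le2\int_0^1t(1-t)P'F'\,dt=\frac{2\eps_S}{c_s}.\qedhere
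\end{align*}
\end{proof}

The third lemma is a bilinear inequality of Rosenthal type, proved by the usual symmetrization and decoupling.

\begin{lemma}\label{lem_moment}
Let $\ell\ge2$ be even, $K\subseteq R$, $|R|=r$, and $k\min\{t,1-t\}\ge\ell/12$. For every $B\in\mathbb{R}^{K\times R}$ we have
$$E_t\Big|\sum_{i\ne j}B_{ij}\chi_i\chi_j\Big|^\ell\le(224\,\ell)^\ell(kr)^{\ell/2-1}\Vert B\Vert_\ell^\ell.$$
\end{lemma}
\begin{proof}
By symmetry assume $t\le\frac12$. Let $d\ge k$ and $b\in\mathbb{R}^d$, and let $Z$ be binomial with parameters $d$ and $t$. Symmetrization, (C), and H\"older's inequality give
\begin{align*}
E_t\Big|\sum_ib_i(x_i-t)\Big|^\ell&\le(4\ell)^{\ell/2}E_t\Big(\sum_ib_i^2x_i\Big)^{\ell/2}\le(4\ell)^{\ell/2}E_t\Big[|x|^{\ell/2-1}\sum_i|b_i|^\ell x_i\Big]\\
&\le(4\ell)^{\ell/2}\,t\,\Vert b\Vert_\ell^\ell\,E_t(1+Z)^{\ell/2-1}.
\end{align*}
For positive integers $c,y$ we have $E_t(c+Z)^y\le(c+dt)E_t(c+1+Z)^{y-1}$. Iterating gives $E_t(1+Z)^{\ell/2-1}\le(\ell/2+dt)^{\ell/2-1}\le(7dt)^{\ell/2-1}$. Since $t(1-t)\ge t/2$,
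\begin{equation}\label{eq_linear}
E_t\Big|\sum_ib_i\chi_i\Big|^\ell\le(56\,\ell)^{\ell/2}d^{\ell/2-1}\Vert b\Vert_\ell^\ell.
\end{equation}
The bilinear form is four times the average of $\sum_{i\in K\backslash J}\chi_i\sum_{j\in J}B_{ij}\chi_j$ over all $J\subseteq R$. For fixed $J$, apply (\ref{eq_linear}) with $d=k$ conditionally on $(x_j)_{j\in J}$, and then with $d=r$ to each inner sum. In both cases the missing coefficients are set to zero. Convexity finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_table}]
If $\eps=0$, then all minor players are null players and $v^\pi=v$. So let $\eps>0$.

\emph{Step 1: Removing one player at a time.} Put $v_n=v$. For $r=n-1,\dots,k$ choose a minor player $a$ of least power in $v_{r+1}$, and call this power $\alpha_r$. Choose $j$ uniformly from the set $R$ of the $r$ other players and put $v_r=v_{r+1}^j$. At the table, the clockwise neighbor of $a$ is uniform and independent of the cyclic order of the others, and he has the same image under $\pi$ as $a$. By induction, given the process up to $v_r$, the game $v_k$ is therefore distributed as $v_r^\pi$. In particular, $v_k$ is distributed as $v^\pi$.

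By Lemma~\ref{lem_merge}, each major player gains $\alpha_r/r$ in conditional expectation in the step leading to $v_r$. Hence $\EE\SSI_i(v_k)=\SSI_i(v)+\eps/k$ for $i\in K$, so that $\Vert\EE\SSI(v_k)-\SSI(v)\Vert_1=2\eps$. Moreover, the expected total power of the minor players never increases. The choice of $a$ thus gives $\EE\alpha_r\le\eps/(r+1-k)$, as well as $\alpha_r\le1/(r+1-k)$. We obtain
\begin{equation}\label{eq_sums}
\sum_r\frac kr\,\EE\alpha_r=\eps,\qquad\sum_r\sqrt{\frac kr}\;\EE\alpha_r\le6\eps,\qquad\sum_r\frac{\sqrt{k\alpha_r}}r\le4.
\end{equation}
The first sum is the total gain of the major players. For the second, use the first if $r<2k$ and $\EE\alpha_r\le2\eps/r$ otherwise. For the third, use $r\ge\max\{k,r+1-k\}$.

\emph{Step 2: Single coalitions.} Let $z_S=1_S-\frac sk1_K\in\mathbb{R}^K$, so $\Vert z_S\Vert_1=2s(k-s)/k$. Comparing coefficients shows $\SSI(u)=\frac1k1_K+\sum_{\emptyset\ne S\subsetneq K}c_su(S)z_S$ for every simple game $u$ on $K$. Thus
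\begin{equation}\label{eq_fluct}
\SSI(v_k)-\EE\SSI(v_k)=\sum_{\emptyset\ne S\subsetneq K}c_s\big(v_k(S)-m(S)\big)z_S.
\end{equation}
We have $\EE|v_k(S)-m(S)|=2m(S)(1-m(S))$. By Lemma~\ref{lem_single}, the term of $S$ has expected norm at most $8\eps_S\,s(k-s)/k\le2k\eps_S$. This proves the bound $(2k+2)\eps$.

Let $\ell$ be the least even integer with $\ell\ge4\log_2(2/\eps)$. Call $S$ \emph{central} if $\ell\le s\le k-\ell$. The other coalitions contribute at most $8\ell\eps=O(\Lambda(\eps))$ to the expected norm of (\ref{eq_fluct}). It remains to bound the sum $M$ of the central terms.

\emph{Step 3: A martingale.} Consider the step leading to $v_r$. Let $h=\partial_av_{r+1}$, which is a Boolean function on $2^R$ with $E_*h=\alpha_r$. Let $\mathcal C$ be the event that $x\cap K$ is central, and define $G_r\in\mathbb{R}^{K\times R}$ by
$$(G_r)_{ij}=E_*[h\,1_{\mathcal C}\,\chi_i\chi_j].$$
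The game $v_r$ differs from its average over $j$ by $(x_j-|x|/r)h$. So, by (\ref{eq_polya}) applied to $v_r$, the step changes the conditional expectation of $M$ by
$$E_*\!\left[\frac{h\,1_{\mathcal C}\,(x_j-|x|/r)\,z_{x\cap K}}{t(1-t)}\right].$$
Suppose that matrices $A_r\in\mathbb{R}^{K\times R}$ are determined before the respective $j$ is drawn. Let $M(A)$ be the sum over $r$ of column $j$ of $A_r$ minus the average column of $A_r$. The last display says that $M$ arises from $M(G)$ by subtracting the mean of the coordinates from each coordinate. Hence $\Vert M\Vert_1\le2\Vert M(G)\Vert_1$. For $1\le q\le2$, H\"older's inequality and (D) give
\begin{equation}\label{eq_mart}
\big(\EE\Vert M(A)\Vert_1\big)^q\le k^{q-1}\,\EE\Vert M(A)\Vert_q^q\le8k^{q-1}\sum_r\frac1r\,\EE\Vert A_r\Vert_q^q.
\end{equation}

\emph{Step 4: An exceptional event.} With $s=|x\cap K|$ put $U=\frac s{kt}$, $V=\frac{k-s}{k(1-t)}$, and $W=U+V$. Then $\sum_{i\in K}\chi_i^2\le kW$. Let $\mathcal B=\mathcal C\cap\{W>12\}$. For fixed $1\le s\le k$,
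$$E_*\big[U^s1_{\{|x\cap K|=s\}}\big]=\Big(\frac sk\Big)^s\binom{k+1}s\frac1{k+1}\le\frac{e^{s+1}}k,$$
and the symmetric estimate holds for $V^{k-s}$. On $\mathcal B$ we have $W^2\le144\big((U/6)^s+(V/6)^{k-s}\big)$. Summing over the central values of $s$ yields $E_*[W^21_{\mathcal B}]=O(2^{-\ell}/k)=O(\eps^4/k)$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq_bad}
E_*[h\,1_{\mathcal B}]\le E_*[hW1_{\mathcal B}]=O\big(\eps^2\sqrt{\alpha_r/k}\big).
\end{equation}

\emph{Step 5: Three estimates.} Write $G_r=G_r^1+G_r^2+G_r^3$. Here $G^1_r$ consists of the entries with $i=j$, while $G^2_r$ and $G^3_r$ are the contributions of $\mathcal B$ and of $\mathcal C\backslash\mathcal B$ to the entries with $i\ne j$.

By (\ref{eq_bad}) we have $\Vert G^1_r\Vert_1\le kE_*[hW1_{\mathcal C}]\le12k\alpha_r+O(\eps^2\sqrt{k\alpha_r})$. So (\ref{eq_mart}) with $q=1$ and (\ref{eq_sums}) give $\EE\Vert M(G^1)\Vert_1=O(\eps)$.

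The functions $\chi_i\chi_j$, indexed by unordered pairs of distinct players, are orthonormal under $E_*$. Bessel's inequality gives $\Vert G^2_r\Vert_2^2\le2E_*[h1_{\mathcal B}]$. So (\ref{eq_mart}) with $q=2$, (\ref{eq_bad}), and (\ref{eq_sums}) give $\EE\Vert M(G^2)\Vert_1=O(\eps)$.

On $\mathcal C\backslash\mathcal B$ we have $k\min\{t,1-t\}\ge\ell/12$. Let $q=\ell/(\ell-1)$. H\"older's inequality and Lemma~\ref{lem_moment} show that, for all $B$,
$$\sum_{i,j}B_{ij}(G^3_r)_{ij}\le\alpha_r^{1/q}\cdot224\,\ell\,(kr)^{1/2-1/\ell}\Vert B\Vert_\ell.$$
By duality, $\Vert G^3_r\Vert_q^q\le(224\,\ell)^q(kr)^{1-q/2}\alpha_r$. Now (\ref{eq_mart}) and (\ref{eq_sums}) give
$$\big(\EE\Vert M(G^3)\Vert_1\big)^q\le8(224\,\ell)^q\sum_r\Big(\frac kr\Big)^{q/2}\EE\alpha_r\le48(224\,\ell)^q\eps.$$
Since $\eps^{-1/\ell}\le2$, we conclude $\EE\Vert M(G^3)\Vert_1=O(\ell\eps)=O(\Lambda(\eps))$.
\end{proof}

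For the Penrose-Banzhaf index we average over the votes of the minor players and round the resulting function. Alon and Edelman round each value to the nearest integer. We let the major players decide the direction of rounding, so that most of the errors cancel.

\begin{lemma}\label{lem_round}
Let $f\colon2^K\to[0,1]$ be monotone with dyadic rational values, and let $\tau=E\,T(f)$. Then there is a monotone $u\colon2^K\to\{0,1\}$ with $\Vert\psi(u)-\psi(f)\Vert_1=O(\Lambda(\tau))$.
\end{lemma}
\begin{proof}
Let $\mathcal A\subseteq2^K$ have density $a>0$. We first construct a random monotone $\eta\colon2^K\to\{-1,1\}$ with
\begin{equation}\label{eq_eta}
\EE\,E[1_{\mathcal A}\eta]=0\qquad\text{and}\qquad\EE\Vert\psi(1_{\mathcal A}\eta)\Vert_1=O(\Lambda(a)).
\end{equation}
Put $\lambda=\ln(e/a)$. H\"older's inequality and (C) with $\ell=1+\lambda$ give $E[1_{\mathcal A}Q]\le ea\lambda^{d/2}(EQ^2)^{1/2}$ for $Q$ of degree at most $d$. Choosing coefficients $\pm1$ suitably, we get
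$$\sum_i|E[1_{\mathcal A}\chi_i]|=O(a\sqrt{\lambda k})\qquad\text{and}\qquad\sum_{i,j}|E[1_{\mathcal A}\chi_i\chi_j]|=O(a\lambda k).$$
In particular, $\beta=\frac1{ak}\sum_jE[1_{\mathcal A}\chi_j]$ satisfies $|\beta|=O(\sqrt{\lambda/k})$. With probability $1/(1+|\beta|)$ let $\eta=\chi_j$ for a uniform $j\in K$. Otherwise let $\eta$ be the constant $-\operatorname{sgn}\beta$. Then (\ref{eq_eta}) holds.

If $\tau=0$, then $f$ is Boolean, so assume $\tau>0$. Choose $D$ such that $f_D=f$ has values in $2^{-D}\mathbb{Z}$. For $d=D,\dots,1$ let $y$ run over the $2^{d-1}$ odd multiples of $2^{-d}$ in $[0,1]$. Let $\mathcal A_y=\{f_d=y\}$ have density $a_y$, choose $\eta_y$ as in (\ref{eq_eta}) if $a_y>0$, and put
$$f_{d-1}=f_d+2^{-d}\sum_y1_{\mathcal A_y}\eta_y.$$
This function has values in $[0,1]\cap2^{-(d-1)}\mathbb{Z}$. It is monotone, because different values of $f_d$ cannot pass each other and every $\eta_y$ is monotone. So $f_0$ is monotone and Boolean.

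The series for $T$ shows $T(y)=\frac12T(y-2^{-d})+\frac12T(y+2^{-d})+2^{-d}$ for each such $y$. By (\ref{eq_eta}), step $d$ therefore lowers $\EE\,E\,T(f_d)$ by $\tau_d=2^{-d}\,\EE\sum_ya_y\le2^{-d}$. Hence $\sum_d\tau_d=\tau$. By concavity,
$$\EE\Vert\psi(f_{d-1})-\psi(f_d)\Vert_1=O\Big(2^{-d}\,\EE\sum_y\Lambda(a_y)\Big)=O(\Lambda(\tau_d)).$$
With $d_0=\lceil\log_2(2/\tau)\rceil$, concavity also gives
$$\sum_d\Lambda(\tau_d)\le d_0\Lambda(\tau/d_0)+\sum_{d>d_0}\Lambda(2^{-d})=O(\Lambda(\tau)).$$
So some outcome $u$ of $f_0$ has the required property.
\end{proof}

Lemma~\ref{lem_round} bounds an absolute error. This is not enough if almost all coalitions lose or almost all win, since normalization then divides by a tiny number. In such a game every player is weak, and we can build a new game from scratch.

\begin{lemma}\label{lem_spread}
Let $\omega\ge1$ and let $\sigma$ be a probability vector on $K$ with all $\sigma_i\le1/(7\omega)$. Then there are a monotone $u\colon2^K\to\{0,1\}$ and $\lambda>0$ with $\Vert\psi(u)-\lambda\sigma\Vert_1\le2ke^{-\omega/12}\lambda$.
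\end{lemma}
\begin{proof}
Put $\rho_i=\omega\sigma_i\le\frac17$, $Z=\prod_i(1+\rho_i)^{-1}$, and $b=\lceil e^{2\omega/3}\rceil$. Draw independent sets $X_1,\dots,X_b$, each containing the players $i\in K$ independently with probabilities $2\rho_i/(1+\rho_i)$. Multiplying over the players, we find $\EE[2^{-|X_1|}1_{\{i\in X_1\}}]=Z\rho_i$ and
\begin{align*}
\EE\,4^{-|X_1|}&=Z^2\prod_i(1-\rho_i/2)(1+\rho_i)\le Z^2e^{\omega/2},\\
\EE\,2^{-|X_1\cup X_2|}&=Z\prod_i\frac{1+\rho_i^2}{1+\rho_i}\le Ze^{-3\omega/4}.
\end{align*}
Let $F(S)$ count the indices $j$ with $X_j\subseteq S$, and put $u=\min\{F,1\}$ and $\lambda=2bZ\omega$. Then $\psi_i(F)=2\sum_j2^{-|X_j|}1_{\{i\in X_j\}}$ has mean $\lambda\sigma_i$ and standard deviation at most $2\sqrt b\,Ze^{\omega/4}\le\lambda e^{-\omega/12}$. Since $0\le F-u\le\binom F2$, we also have $\EE|\psi_i(F-u)|\le2\binom b2Ze^{-3\omega/4}\le\lambda e^{-\omega/12}$. Summing over $i$ shows that the claimed bound holds in expectation.
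\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
For $\SSI$ apply Theorem~\ref{thm_table}. Let $p=\BZI$. The case $\eps=0$ is trivial, and all distances are at most $2$. So we may assume that $\eps$ is positive and smaller than a suitable absolute constant. Suppose that a monotone Boolean $u$ satisfies $\Vert\psi(u)-\lambda\sigma\Vert_1\le\delta\lambda$, where $\sigma$ is a probability vector, $\lambda>0$, and $\delta<1$. Then $u$ is not constant, and $\Vert\BZI(u)-\sigma\Vert_1\le2\delta$. We use this in each of the three cases below.

Let $I=\Vert\psi(v)\Vert_1$ and $2^{-H}=\min\{Ev,1-Ev\}$. We have $\psi_i(v)\le2^{1-H}$, and (A), applied to $v$ or its dual, gives $I\ge2^{1-H}H$. Thus $\BZI_i(v)\le1/H$ for all $i$, and $I\ge2^{-H}$. The function $f(S)=P_S(\frac12)$ on $2^K$ is monotone with dyadic values. By (\ref{eq_minor}) and (B),
\begin{equation}\label{eq_f}
\psi_i(f)=\psi_i(v)\ \text{ for }i\in K,\qquad 2E\,T(f)\le\eps I.
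\end{equation}

\emph{Case 1: $H\ge200\ln(k/\eps)$.} Restrict $\BZI(v)$ to $K$ and normalize it to a probability vector $\sigma$. Then $\Vert\sigma-\BZI(v)\Vert_1=2\eps$ and $\sigma_i\le2/H$. Lemma~\ref{lem_spread} with $\omega=H/14$ gives $\delta\le2\eps$, and hence a game at distance at most $6\eps$.

In the remaining cases $H<200\ln(k/\eps)$, so that $I\ge(\eps/k)^{200}$.

\emph{Case 2: $k\le\eps^{-2}$.} Now $I\ge\eps^{600}$. For $\tau=E\,T(f)\le\eps I$ we get $\Lambda(\tau)\le601\,I\Lambda(\eps)$, by distinguishing whether $\tau\le\eps^{601}$ or not. Lemma~\ref{lem_round} and (\ref{eq_f}) yield $u$ with $\Vert\psi(u)-\psi(v)\Vert_1=O(I\Lambda(\eps))$, as required.

\emph{Case 3: $k>\eps^{-2}$.} Now $I\ge k^{-300}$. Let $d=\lceil302\log_2k\rceil$. Since $k$ is large, $d\le\sqrt k$. So the set $D$ of the $d$ weakest major players has total power at most $d/k\le\eps$. These players will take over the role of the minor ones.

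Define $f$ as above, but for $K'=K\backslash D$, so that $E\,T(f)\le\eps I$. Round $f$ down to a function $\tilde f$ with values in $2^{-d}\mathbb{Z}$. The first $d$ terms of the series for $T$ are $1$-Lipschitz and the others vanish at $\tilde f$. Hence $T(\tilde f)\le T(f)+d2^{-d}$. For $S\subseteq K'$ and $Y\subseteq D$ put $u(S\cup Y)=1$ if $Y$, read as a $d$-digit binary number, is at least $2^d(1-\tilde f(S))$, and $u(S\cup Y)=0$ otherwise. This function is monotone. For $i\in K'$, the number $\psi_i(u)=\psi_i(\tilde f)$ differs from $\psi_i(v)$ by at most $2^{-d}$. By (B), $\sum_{i\in D}\psi_i(u)=2E\,T(\tilde f)$. Since $\sum_{i\notin K'}\psi_i(v)\le2\eps I$, we obtain
\[\Vert\psi(u)-\psi(v)\Vert_1\le(k+2d)2^{-d}+4\eps I\le5\eps I.\qedhere\]
\end{proof}

For $k=2$ the same isoperimetric inequalities give exact answers. We return to the two partners.

\begin{theorem}\label{thm_partners}
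Let $\sigma=(\frac34,\frac14,0,\dots,0)$. For each simple game $v$ on $n\ge2$ players we have $\Vert\SSI(v)-\sigma\Vert_1\ge\frac13$ and $\Vert\BZI(v)-\sigma\Vert_1\ge\frac{14}{37}$. No larger constants are valid for all $n$.
\end{theorem}
\begin{proof}
Take $K=\{1,2\}$. If a power vector $p$ has distance $2\delta$ from $\sigma$, then
\begin{equation}\label{eq_delta}
\delta\ge\max\{1-p_1-p_2,\ \tfrac34-p_1,\ \tfrac14-p_2\}.
\end{equation}

\emph{The Shapley-Shubik index.} Let $\gamma(y)=\min\{\langle y\rangle/2,1/6\}$, a subadditive function. We claim that a profile $P$ with $z=\int_0^1P\,dt$ satisfies $\int_0^1(2t-1)P\,dt\ge\gamma(z)$. This is clear for constant $P$, and passing to the dual changes neither side. So let $0<z\le\frac12$ and $c=1/z-1$. The function $P(t)-t^c$ has integral zero. By (A) it can change sign only from negative to positive. Thus
$$\int_0^1(2t-1)P\,dt\ge\int_0^1(2t-1)t^c\,dt=\frac{z(1-z)}{1+z}\ge\gamma(z).$$

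Now $Q(t)=P_{\{2\}}(t)+1-P_{\{1\}}(1-t)$ is a sum of two profiles. With $y=\int_0^1Q\,dt$ and $\rho=\int_0^1(2t-1)Q\,dt$ we therefore have $\rho\ge\gamma(y)$. From $P_\emptyset\ge0$ and $P_K\le1$ we get
$$\SSI_1(v)\le1-\int_0^1tQ\,dt=1-\frac{y+\rho}2,\qquad\SSI_2(v)\le\int_0^1(1-t)Q\,dt=\frac{y-\rho}2.$$
So (\ref{eq_delta}) gives $\delta\ge\rho$ and $2\delta\ge\rho+|y-\frac12|$. If $\langle y\rangle\ge\frac13$, then $\delta\ge\rho\ge\frac16$. Otherwise $2\delta\ge\frac12\langle y\rangle+\frac12-\langle y\rangle>\frac13$. The game $[2;2,1,1]$ attains the bound.

\emph{The Penrose-Banzhaf index.} We have $T(\frac3{20})=\frac7{15}$, and we first show
\begin{equation}\label{eq_takagi}
T(x)\ge\min\{4x-\tfrac2{15},\tfrac7{15}\}\qquad\text{for }0\le x\le\tfrac12.
\end{equation}
For $d\ge1$ let $[a_d,b_d]$ be the dyadic interval of length $2^{-d}$ containing $\frac3{20}=(0.00\overline{1001})_2$. Let $T_d\le T$ be the sum of the first $d$ terms of $T$, which agrees with $T$ on $2^{-d}\mathbb{Z}$. Its slope on $[a_d,b_d]$ is the number of zeros minus the number of ones among the first $d$ digits, hence $1$, $2$, or $3$. So $T_{d+1}$ has slopes in $[0,4]$ on both halves of this interval. It follows that $T(x)\ge T(b_{d+1})$ on $[b_{d+1},b_d]$ and $T(x)-4x\ge T(a_{d+1})-4a_{d+1}$ on $[a_d,a_{d+1}]$. Chaining these inequalities and using continuity proves (\ref{eq_takagi}).

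Let $f(S)=P_S(\frac12)$, $y=f(\{2\})+1-f(\{1\})$, $z=f(\emptyset)+1-f(K)\in[0,1]$, and $\rho=2\sum_{i\ge3}\psi_i(v)$. Then $2\psi_1(v)=2-y-z$ and $2\psi_2(v)=y-z$. By (B) and subadditivity, $\rho\ge\sum_ST(f(S))\ge T(y)+T(z)$. Inequality (\ref{eq_delta}) becomes
$$\delta\,(2-2z+\rho)\ge\max\Big\{\rho,\ y-\frac12-\frac z2+\frac{3\rho}4,\ \frac12-y+\frac z2+\frac\rho4\Big\}.$$
Assume $\delta<\frac7{37}$. The first term gives $\rho<\frac7{15}(1-z)$. As $\rho\ge T(z)\ge\min\{z,1-z\}$, this forces $z\le\rho$. The other two terms then give $|y-\frac12|+\frac\rho4<\frac7{37}(2+\rho)$. For $x=\langle y\rangle$ we conclude that $T(x)<\frac7{15}$ and $148x>18+9T(x)$. By (\ref{eq_takagi}), the first inequality implies $x<\frac3{20}$ and $T(x)\ge4x-\frac2{15}$. The second then implies $x>\frac3{20}$, a contradiction.

For tightness, let a coalition win if it contains player~$1$, or if it contains player~$2$ and wins a lexicographic game with mean $y$ on the other players. Then $z=0$ and $\rho=T(y)$. As $y\to\frac3{20}$, the first two powers tend to $\frac34$ and $\frac9{148}$, so the distance tends to $\frac{14}{37}$.
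\end{proof}

\section{Conclusion}
\noindent
For the Shapley-Shubik and the Penrose-Banzhaf index, the worst-case cost of removing players of total power $\eps$ from a simple game has the exact order $\eps\ln(e/\eps)$. For the inverse problem this means that auxiliary voters, however many, can improve the optimal error only by a logarithmic factor.

\begin{proposition}
Let $p\in\{\SSI,\BZI\}$ and let $\sigma$ be a probability vector supported on $K\subseteq N$. Let $d_K$ and $d_N$ be the minima of $\Vert p(v)-\sigma\Vert_1$ over the simple games on $K$ and on $N$. Then $d_N\le d_K\le(C+2)\Lambda(d_N/2)$. For $p=\SSI$ the same holds with both minima taken over weighted games.
\end{proposition}
\begin{proof}
In an optimal game on $N$ the minor players have power at most $d_N/2$. Apply Theorem~\ref{thm_main} and the triangle inequality.
\end{proof}

Our constant $C$ is large, and we have not tried to optimize it. For the Penrose-Banzhaf index our construction need not preserve weightedness, and we do not know whether Theorem~\ref{thm_main} holds for that index within the class of weighted games. We also leave open the cases of \cite[Conjecture~12]{ready} that concern other indices, and the question whether every target on $n\ge3$ players is within distance $\frac13$ of the Shapley-Shubik index of a weighted game \cite[Conjecture~14]{ready}. By Theorem~\ref{thm_partners}, no smaller constant is possible for any $n$.

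\end{document}
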